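\documentclass[leqno,11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Finite and Intended Models of\\ Access-based Intuitionistic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the completeness theorem of [Lewitzka 2020] for the logics $L5^{AC^-}_N$ and $L5^{AC}_N$ of access-based knowledge. For every number $N$ of agents, both logics are complete for their \textit{finite} models, and hence decidable. We then consider the \textit{intended} models, in which common knowledge is true exactly when all finite iterations of knowledge are true. Their logic has the finite model property and is axiomatized by an infinitary rule. For formulas whose only common knowledge operator is that of the group of all agents, an induction scheme suffices and validity is decidable. In the full language with $N\ge 3$, however, validity in intended models is $\Pi^0_1$-complete, so no effective axiomatization exists. Decidability of the intended logic in the full language with two agents remains open.
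\end{abstract}

\section{Introduction}

Our starting point is the completeness theorem for two systems of constructive multi-agent knowledge due to Lewitzka \cite{lew}. The class of models in that theorem is generous in two respects: a model may be infinite, and its common knowledge operators need not have their intended meaning. We ask what happens to completeness when either kind of model is excluded. We first recall the setting and the closest related work, and then describe the answers.

\subsection{Access-based knowledge: Lewitzka 2020}

In \cite{lew}, $K_i\varphi$ says that agent $i$ has access to a proof of $\varphi$, and $\square\varphi$ says that $\varphi$ has actually been proved. Unlike the verification-based knowledge of Artemov and Protopopescu \cite{artpro}, this notion is factive and distributes over disjunction. Each group $G$ has a common knowledge operator $C_G$, which comes in a basic version (the logic $L5^{AC^-}_N$) and an introspective version (the logic $L5^{AC}_N$). Both logics are shown to be sound and complete for classes of expanded Heyting algebras with a designated ultrafilter of classical truths. Finite models and decidability are not treated there.

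The axioms guarantee that $C_G\varphi$ implies every formula $K_{i_1}\dots K_{i_r}\varphi$ with $i_1,\dots,i_r\in G$. They do not guarantee the converse. Lewitzka reports that he could not capture the converse by a fixed-point axiom or a similar device. He therefore singles out the models in which it holds, calls them \textit{intended}, and leaves their logic without an axiomatization.

\subsection{Common knowledge as a fixed point: J\"ager and Marti 2016, Zenger 2026}

J\"ager and Marti \cite{jm} give complete deductive systems for an intuitionistic logic with one common knowledge operator, understood as a greatest fixed point. Zenger \cite{zen} treats this logic and its reflexive, $S4$ and $S5$ variants, and obtains complete calculi, the finite model property and decidability. These results do not cover access-based knowledge, because the knowledge operators of \cite{jm,zen} are not required to distribute over disjunction. In Kripke terms, that law turns an accessibility relation into a monotone function, and the usual filtrations do not preserve functions.

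\subsection{Finite models and intended models}

Let $\LL$ be either of the two logics and let $I$ be the group of all $N$ agents. We prove the following.\\

\noindent (A) For every $N$, $\LL$ is complete for its finite models and is decidable (Theorem \ref{thm:finite}).\\
(B) For every $N$, a formula holds in all intended models iff it holds in all finite intended models iff it is derivable in $\LL$ with an $\omega$-rule (Theorem \ref{thm:omega}).\\
(C) For every $N$, and for formulas with no common knowledge operator other than $C_I$, an induction scheme makes $\LL$ complete for intended models. Validity of these formulas in intended models is decidable. For $N=1$ this covers all formulas (Theorem \ref{thm:ind}).\\
(D) For $N\ge3$, the set of all formulas valid in intended models is $\Pi^0_1$-complete (Theorem \ref{thm:hard}).\\

By (D), the difficulty reported in \cite{lew} is unavoidable from three agents on: no recursively enumerable supply of axioms and finitary rules can replace the $\omega$-rule of (B). We do not know whether the intended logic is decidable for $N=2$ when $C_{\{1\}}$ and $C_{\{2\}}$ are allowed.

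The proofs draw on several known ideas. Factivity makes iterated knowledge decrease along the subword order, so that Higman's Lemma \cite{hig} applies. Blok and van Alten \cite{bva} used that lemma to obtain finite models for integral residuated structures. We combine it with a choice of large witnesses, as in selective filtration (cf.\ \cite{cz}). Infinitary rules for common knowledge are familiar (see e.g.\ \cite{aj}), and our completeness argument for the rule is that of Rasiowa and Sikorski \cite{rs}. The undecidable problem behind (D) is \textit{loop agreement}, which comes from the work of Gafni and Koutsoupias \cite{gk} and of Herlihy and Rajsbaum \cite{hr} on distributed computing. Our contribution to (D) is to express that problem by formulas about access-based knowledge.

\section{The logics $L5^{AC^-}_N$ and $L5^{AC}_N$}

Let $I=\{1,\dots,N\}$. The letters $G,H$ range over \textit{groups}, i.e.\ non-empty subsets of $I$. Formulas are built from variables and $\bot$ by $\wedge,\vee,\to,\square,K_i,C_G$, and $\neg\varphi$ is $\varphi\to\bot$. Empty conjunctions and disjunctions are $\top:=\neg\bot$ and $\bot$. We write $Fm$ for the set of all formulas and $Fm_I$ for the set of those that contain no $C_G$ with $G\ne I$.

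The axioms of $L5^{AC^-}_N$ are the instances of intuitionistic tautologies, $\varphi\vee\neg\varphi$, and the following:
\begin{gather*}
O(\varphi\to\psi)\to(O\varphi\to O\psi)\qquad(O=\square,K_i,C_G),\\
O(\varphi\vee\psi)\to(O\varphi\vee O\psi),\qquad O\varphi\to\varphi\qquad(O=\square,K_i),\\
\square\varphi\to\square\square\varphi,\qquad \neg\square\varphi\to\square\neg\square\varphi,\qquad \square\varphi\to\square C_G\varphi,\\
C_G\varphi\to K_i\varphi,\quad C_G\varphi\to C_GK_i\varphi\quad(i\in G),\qquad C_G\varphi\to C_H\varphi\quad(H\subseteq G).
\end{gather*}
The logic $L5^{AC}_N$ also has $C_G(\varphi\vee\psi)\to(C_G\varphi\vee C_G\psi)$ and $C_G\varphi\to C_GC_G\varphi$. The rules are Modus Ponens and the passage from an axiom $\varphi$, other than excluded middle, to $\square\varphi$. Both logics contain classical propositional logic and satisfy the Deduction Theorem \cite[Lemma 2.2]{lew}. Throughout, $\LL$ is one of them. We speak of the \textit{basic case} if $\LL=L5^{AC^-}_N$ and of the \textit{introspective case} if $\LL=L5^{AC}_N$.

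We denote algebraic operations by the corresponding connectives.

\begin{definition}\label{def:model}
An $L5^{AC^-}_N$-model $\MM$ is a Heyting algebra $M$ with an ultrafilter $\TRUE$ and unary operations $\square,K_i,C_G$ such that:\\
(i) $m\vee m'=1$ implies $m=1$ or $m'=1$; $\square 1=1$; and $\square m=0$ for $m\neq1$;\\
(ii) $K_i$ and $C_G$ preserve $1$ and $\wedge$, and $K_i$ preserves $\vee$;\\
(iii) $K_im\le m$; $C_Gm\le K_im$ and $C_Gm\le C_GK_im$ for $i\in G$; and $C_Gm\le C_Hm$ for $H\subseteq G$.\\
It is an $L5^{AC}_N$-model if, in addition, each $C_G$ preserves $\vee$ and $C_Gm\le C_GC_Gm$.
\end{definition}

This is the description in \cite[Theorem 3.5]{lew}, since an operation that preserves $1$ distributes over implication iff it preserves $\wedge$. An \textit{interpretation} is a pair $(\MM,\gamma)$ with a homomorphism $\gamma\colon Fm\to M$. It satisfies $\varphi$ if $\gamma(\varphi)\in\TRUE$. A formula is \textit{valid} in $\MM$ if it is satisfied for every $\gamma$.

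\begin{theorem}[{\cite[Theorems 4.3 and 4.4]{lew}}]\label{thm:source}
For $\Phi\cup\{\varphi\}\subseteq Fm$, we have $\Phi\vdash_\LL\varphi$ iff every interpretation in an $\LL$-model that satisfies $\Phi$ satisfies $\varphi$.
\end{theorem}

The image of $\gamma$ is again an $\LL$-model, with the restriction of $\TRUE$ as its ultrafilter. So the interpretations supplied by this theorem may be assumed to have $\gamma$ onto.

For a word $w=i_1\dots i_r\in I^*$ put $K_w=K_{i_1}\dots K_{i_r}$. For the empty word $\eps$, $K_\eps$ is the identity. Let $e_G$ be the word that lists $G$ in increasing order. The next definition agrees with the original one by \cite[Theorem 5.6 and Definition 5.7]{lew}.

\begin{definition}
A model is intended if, for all $G$ and $m$, we have $C_Gm\in\TRUE$ iff $K_wm\in\TRUE$ for all $w\in G^*$. We write $\mathrm{Int}(\LL)$ for the set of formulas valid in all intended $\LL$-models.
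\end{definition}

We use an alphabet $A$ that names the join-preserving operators. In the basic case $A=I$. In the introspective case $A$ has a further letter $c_G$ for each group. Put $f_i=K_i$, $f_{c_G}=C_G$, and $f_w=f_{a_1}\dots f_{a_r}$ for $w=a_1\dots a_r\in A^*$. We write $u\sqsubseteq w$ if $u$ results from $w$ by deleting letters. Each $f_w$ is an endomorphism of the bounded lattice $M$. Hence, for a prime filter $P$,
\[
Pw:=\{m\in M\mid f_wm\in P\}
\]
is a prime filter, and $(Pu)v=P(uv)$.

\begin{lemma}\label{lem:basic}
(a) If $u\sqsubseteq w$, then $f_wm\le f_um$, and so $Pw\subseteq Pu$.\\
(b) For $w\in G^*$ we have $C_Gm=C_GK_wm\le K_wm$. In the introspective case, $K_iC_G=C_GC_G=C_G$ for $i\in G$.
\end{lemma}

\begin{proof}
All the operations are monotone and satisfy $f_am\le m$. So $f_uf_af_vm\le f_uf_vm$, which gives (a). For $i\in G$ we have $C_Gm\le C_GK_im\le C_Gm$. Iterating this and using $C_Gm'\le m'$ gives the first part of (b). The second part follows from $C_Gm\le C_GC_Gm\le K_iC_Gm\le C_Gm$.
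\end{proof}

We need some standard facts about prime filters. A filter that omits $m$ extends to a prime filter that omits $m$. If $(m\to m')\notin P$, then some prime $Q\supseteq P$ contains $m$ and omits $m'$. Thus $\square(m\to m')\in\TRUE$ iff every prime filter containing $m$ contains $m'$. Both $\{1\}$ and $\TRUE$ are prime, and the propositional connectives behave classically in $\TRUE$. Finally, the prime filters form a closed, hence compact, subspace of $2^M$. A set of prime filters is clopen iff membership of $P$ in it depends only on the intersection of $P$ with some fixed finite set. The maps $P\mapsto Pw$ are continuous.

\section{Finite models}\label{sec:finite}

Everything in this section also applies to reducts whose only common knowledge operator is $C_I$. In that reading, $G$ and $H$ take only the value $I$.

\begin{definition}\label{def:frame}
A frame is a finite poset $X$ with a least element, a designated maximal element $t$, monotone maps $x\mapsto xi$ $(i\in I)$ with $xi\le x$, and upsets $R_G(x)$ such that:\\
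(F1) $x\in R_G(x)$, and $y\in R_G(x)$ implies $yi\in R_G(x)$ for $i\in G$;\\
(F2) $R_H(y)\subseteq R_G(x)$ whenever $H\subseteq G$ and $x\le y$.\\
Its algebra is the Heyting algebra of upsets $U\subseteq X$, with $\square$ as in Definition \ref{def:model}(i) and
\[
\TRUE=\{U\mid t\in U\},\qquad K_iU=\{x\mid xi\in U\},\qquad C_GU=\{x\mid R_G(x)\subseteq U\}.
\]
\end{definition}

\begin{lemma}\label{lem:frame}
The algebra of a frame is an $L5^{AC^-}_N$-model. It is an $L5^{AC}_N$-model if, for each $G$, there is an idempotent map $x\mapsto xc_G$ with $R_G(x)={\uparrow}(xc_G)$ for all $x$. It is intended if $R_G(t)={\uparrow}\{tw\mid w\in G^*\}$ for each $G$.
\end{lemma}

\begin{proof}
The least element gives the disjunction property, and $\TRUE$ is an ultrafilter because $\{t\}$ is an atom. By (F2), $C_GU$ is an upset. Condition (ii) of Definition \ref{def:model} is immediate, and (iii) follows from $xi\le x$, (F1) and (F2). Under the second hypothesis, $C_G$ is the preimage operation of an idempotent map, so it preserves unions and is idempotent. The last assertion holds because $t\in K_wU$ iff $tw\in U$.
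\end{proof}

Now fix an $\LL$-model $\MM$ and a finite set $S\subseteq M$ containing $0$ and $1$. A \textit{pattern} is a map $x\colon A^*\to\mathcal P(S)$. Patterns are ordered by pointwise inclusion. The \textit{shift} of $x$ by $u\in A^*$ is the pattern $xu$ with $(xu)(w)=x(uw)$. The \textit{trace} of a prime filter $P$ is the pattern
\[
(\tr P)(w)=Pw\cap S .
\]
Note that $\tr(Pu)=(\tr P)u$. Our finite frames will consist of patterns. For Theorem \ref{thm:ind} we need patterns that only resemble traces, and we list the required properties now.

\begin{definition}
A pattern $z$ is admissible if the following hold.\\
(A1) It has finitely many shifts, and $z(w)\subseteq z(u)$ whenever $u\sqsubseteq w$.\\
(A2) Every shift $x$ of $z$ is supported by some prime filter $P$. This means that $x\subseteq\tr P$ and that $x(w)=Pw\cap S$ for $|w|\le1$.\\
(A3) Every shift $x$ of $z$ satisfies the following. In the basic case: if $s\in S$ and $C_Gs\in x(\eps)$, then $s\in x(w)$ for all $w\in G^*$. In the introspective case: $xc_Gi=xc_Gc_G=xc_G\subseteq xc_H$ for $i\in G$ and $H\subseteq G$.

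An admissible $z$ is standard if the following holds for each $G$. In the basic case: if $s,C_Gs\in S$ and $s\in z(w)$ for all $w\in G^*$, then $C_Gs\in z(\eps)$. In the introspective case: $zc_G=zw$ for some non-empty $w\in G^*$.
\end{definition}

Shifts of admissible patterns are admissible. Higman's Lemma \cite{hig} states that, over a finite alphabet, every set of words has only finitely many $\sqsubseteq$-minimal members.

\begin{lemma}\label{lem:trace}
Let $P$ be a prime filter.\\
(a) The set of prime filters $Q$ with $\tr Q\subseteq\tr P$ is clopen.\\
(b) $\tr P$ is admissible.\\
(c) If $\MM$ is intended, then $\tr\TRUE$ is standard.
\end{lemma}

\begin{proof}
For $s\in S$, the set $\{w\mid f_ws\notin P\}$ is upward closed by Lemma \ref{lem:basic}(a). Let $B_s$ be the finite set of its minimal members.

(a): By the same lemma, $\tr Q\subseteq\tr P$ iff $f_bs\notin Q$ for all $s\in S$ and $b\in B_s$. This involves finitely many elements of $M$.

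(b): Given words $u$ and $b$, write $b=b'b''$ with $b'$ the longest prefix of $b$ such that $b'\sqsubseteq u$. Then $b\sqsubseteq uw$ iff $b''\sqsubseteq w$. So $(\tr P)u$ is determined by one suffix of each word in $\bigcup_sB_s$, and there are finitely many shifts. The shift $(\tr P)u$ is supported by $Pu$. The other conditions follow from Lemma \ref{lem:basic} and $C_Gm\le C_Hm$.

(c): Put $z=\tr\TRUE$. The basic case is immediate. In the introspective case, apply the definition of an intended model to the elements $f_us$. This shows that $zc_G$ is the pointwise intersection of the patterns $zw$, $w\in G^*$. These form a finite family, which is downward directed since $zww'\subseteq zw$ and $zww'\subseteq zw'$. So $zc_G=zw$ for some $w\in G^*$. Appending a letter of $G$ to $w$ preserves this equation.
\end{proof}

\begin{lemma}\label{lem:W}
There is a finite set $W$ of traces, closed under shifts and containing $\tr\{1\}$, such that for every prime filter $Q$ some $y\in W$ satisfies $\tr Q\subseteq y$ and $y(\eps)=Q\cap S$.
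\end{lemma}

\begin{proof}
For each prime $P$, the set $\{Q\mid \tr Q\subseteq\tr P,\ Q\cap S=P\cap S\}$ is an open neighbourhood of $P$ by Lemma \ref{lem:trace}(a). By compactness, finitely many of these sets cover the space. Let $W$ consist of all shifts of the corresponding traces $\tr P$ and of $\tr\{1\}$. It is finite by Lemma \ref{lem:trace}(b).
\end{proof}

A \textit{copy of $S$} in a model $\MM'$ is a map $h\colon S\to M'$ that preserves $0$ and $1$, satisfies $s\in\TRUE\Leftrightarrow h(s)\in\TRUE'$, and commutes with each operation whenever the arguments and the value lie in $S$. Suppose that $S$ contains the $\gamma$-values of all subformulas of $\varphi$. Then, by induction on subformulas, $\varphi$ has the same truth value in $(\MM,\gamma)$ as in $\MM'$ with each of its variables $p$ interpreted by $h(\gamma(p))$.

\begin{lemma}\label{lem:main}
Let $z$ be an admissible pattern with $z(\eps)=\TRUE\cap S$. Then $S$ has a copy in a finite $\LL$-model. If $z$ is standard, this model can be chosen to be intended.
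\end{lemma}

\begin{proof}
Let $X$ consist of $W$, the shifts of $z$, and one new point $t$. Put $\bar t=z$, and $\bar x=x$ for $x\ne t$. Define
\[
x\le y\ :\Leftrightarrow\ \bar x\subseteq\bar y\text{ and }(x\ne t\text{ or }y=t),\qquad\quad xa:=\bar xa\quad(a\in A).
\]
This is a partial order in which $t$ is maximal. The pattern $\tr\{1\}$ has the constant value $\{1\}$, so it is the least element by (A2). The maps $x\mapsto xa$ are monotone, and $xa\le x$ by (A1).

In the introspective case put $R_G(x)={\uparrow}(xc_G)$. Conditions (F1), (F2) and the idempotence of $x\mapsto xc_G$ follow from (A3). In the basic case let $R_G(x)$ be the set of all $y\in X$ such that
\[
s\in\bar y(w)\quad\text{whenever }s\in S,\ H\supseteq G,\ C_Hs\in\bar x(\eps)\text{ and }w\in H^*.
\]
This is an upset, and it contains $x$ by (A3). It is closed under $y\mapsto yi$ for $i\in G$, since then $iw\in H^*$. Condition (F2) holds because enlarging $x$ or shrinking $G$ only adds requirements. In both cases Lemma \ref{lem:frame} gives a finite $\LL$-model.

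We show that $h(s):=\{x\mid s\in\bar x(\eps)\}$ is a copy of $S$. Each $h(s)$ is an upset, and $t\in h(s)$ iff $s\in\TRUE$. Each $\bar x(\eps)$ is the intersection of $S$ with a prime filter, so $h$ respects $0,1,\wedge,\vee$. Looking at the least point, we see that $h(s)=X$ iff $s=1$. So $h$ respects $\square$. For the remaining operations, fix $x\in X$ and a prime filter $P$ that supports $\bar x$.

\textit{The operations $f_a$.} If $s,f_as\in S$, then
\[
x\in h(f_as)\ \Leftrightarrow\ s\in Pa\ \Leftrightarrow\ s\in\bar x(a)\ \Leftrightarrow\ xa\in h(s).
\]
This settles $K_i$, and also $C_G$ in the introspective case.

\textit{Implication.} Let $s$, $s'$ and $s\to s'$ lie in $S$. If $x\in h(s\to s')$, then every $y\ge x$ in $h(s)$ lies in $h(s')$, because $\bar y(\eps)$ is the restriction of a filter. Suppose $x\notin h(s\to s')$. We need some $y\ge x$ in $h(s)\smallsetminus h(s')$. If $x=t$, then $y=t$ will do, since $\TRUE$ is an ultrafilter. Otherwise take a prime $Q\supseteq P$ that contains $s$ and omits $s'$, and take $y\in W$ for $Q$ as in Lemma \ref{lem:W}. Then $x\subseteq\tr P\subseteq\tr Q\subseteq y$ and $y(\eps)=Q\cap S$, as required.

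\textit{$C_G$ in the basic case.} Let $s,C_Gs\in S$. If $x\in h(C_Gs)$, then $R_G(x)\subseteq h(s)$ by definition. Otherwise the filter $\{m\mid C_Gm\in P\}$ omits $s$. Extend it to a prime filter $Q$ that omits $s$, and take $y\in W$ for $Q$ as in Lemma \ref{lem:W}. Then $y\notin h(s)$. To see that $y\in R_G(x)$, let $s'\in S$, $H\supseteq G$, $C_Hs'\in\bar x(\eps)$ and $w\in H^*$. Since $C_Hs'=C_HK_ws'\le C_GK_ws'$, we get $K_ws'\in Q$. Hence $s'\in y(w)$.

Finally, let $z$ be standard, and put $R'_G={\uparrow}\{tw\mid w\in G^*\}$. By (F1), $R'_G\subseteq R_G(t)$. In the introspective case the two sets are equal, because $tc_G=tw$ for some $w\in G^*$. In the basic case we replace $R_G(t)$ by $R'_G$ for every $G$. Condition (F1) still holds, and so does (F2), because $t$ is maximal. The only part of the verification affected is the witness for $t\notin h(C_Gs)$. Standardness supplies one of the form $tw$ with $w\in G^*$. In both cases the model is intended by Lemma \ref{lem:frame}.
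\end{proof}

\section{Soundness and Completeness}

\begin{theorem}[Completeness for finite models]\label{thm:finite}
Let $N\ge1$. A formula is a theorem of $\LL$ iff it is valid in all finite $\LL$-models. The set of theorems of $\LL$ is decidable.
\end{theorem}

\begin{proof}
Soundness is part of Theorem \ref{thm:source}. If $\nvdash_\LL\varphi$, that theorem gives an interpretation $(\MM,\gamma)$ that refutes $\varphi$. Let $S$ consist of $0$, $1$ and the values of the subformulas of $\varphi$. By Lemma \ref{lem:trace}(b), we may apply Lemma \ref{lem:main} to $z=\tr\TRUE$. This yields a finite countermodel. To decide $\varphi$, search in parallel through derivations and through finite models.
\end{proof}

\begin{remark}
The completeness theorem of \cite{lew} also covers the logics $L5$ and $EL5$. For these the method of McKinsey and Tarski \cite{mt} already gives finite models. An $EL5$-model satisfies Definition \ref{def:model}(i) and has one operator $K$, which preserves $1$ and $\wedge$ and satisfies $Km\le\neg\neg m$. For $L5$, omit $K$. Let $M'$ be the finite bounded sublattice generated by $S$ and the negations of its members. Its implication agrees with that of $M$ whenever the latter value lies in $M'$. The meet of the true generators is an atom of $M'$, so $\TRUE\cap M'$ is an ultrafilter. Let $K'm$ be the largest element of $M'$ below $Km$. Then $K'$ preserves $1$ and $\wedge$, and $K'm\wedge m'=0$ whenever $m\wedge m'=0$. So $M'$ is a model of the same kind. This method does not apply to $\LL$, since $K'$ need not preserve $\vee$ when $K$ does.
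\end{remark}

We turn to intended models. For these, $\LL$ itself is incomplete.

\begin{example}\label{ex:chain}
On the chain $0<m<1$ with $\TRUE=\{m,1\}$, let each $K_i$ be the identity and each $C_G$ be $\square$. This is a model of both logics. It refutes
\[
\Big(p\wedge\bigwedge\nolimits_{i\in I}\square(p\to K_ip)\Big)\to C_Ip
\]
when $p$ denotes $m$. The formula is valid in intended models, because $m'\le K_im'$ for all $i$ implies $m'\le K_wm'$ for all $w\in I^*$.
\end{example}

Let $\LL^\omega$ be the least set of formulas that contains the theorems of $\LL$ and is closed under Modus Ponens and the rule
\begin{equation}\label{eq:omega}
\text{from }\psi\to K_w\varphi\text{ for all }w\in G^*,\text{ infer }\psi\to C_G\varphi .
\end{equation}

\begin{theorem}[Completeness for intended models]\label{thm:omega}
Let $N\ge1$. For $\chi\in Fm$ the following are equivalent:\\
(i) $\chi\in\LL^\omega$;\\
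(ii) $\chi\in\mathrm{Int}(\LL)$;\\
(iii) $\chi$ is valid in all finite intended $\LL$-models.\\
In particular, $\mathrm{Int}(\LL)$ is a $\Pi^0_1$ set.
\end{theorem}

\begin{proof}
Rule \eqref{eq:omega} preserves truth in intended models, so (i) implies (ii). Clearly (ii) implies (iii). The converse follows as in Theorem \ref{thm:finite}, using Lemma \ref{lem:trace}(c) and the last assertion of Lemma \ref{lem:main}.

Suppose $\chi\notin\LL^\omega$. Enumerate all pairs $(G,\varphi)$. We choose formulas $\psi_n$ with $\neg\psi_n\notin\LL^\omega$, starting with $\psi_0=\neg\chi$. Let $(G,\varphi)$ be the $n$-th pair. If $\neg(\psi_n\wedge C_G\varphi)\notin\LL^\omega$, put $\psi_{n+1}=\psi_n\wedge C_G\varphi$. Otherwise $(\psi_n\to C_G\varphi)\notin\LL^\omega$, since $\neg\psi_n\notin\LL^\omega$. By \eqref{eq:omega} there is $w\in G^*$ with $(\psi_n\to K_w\varphi)\notin\LL^\omega$, and we put $\psi_{n+1}=\psi_n\wedge\neg K_w\varphi$. By the Deduction Theorem, $\{\psi_n\mid n\ge0\}$ is consistent in $\LL$. So it is satisfied by some $(\MM,\gamma)$ with $\gamma$ onto. For every $G$ and $m\in M$, either $C_Gm$ is true or some $K_wm$ with $w\in G^*$ is false. By Lemma \ref{lem:basic}(b), $\MM$ is intended, and it refutes $\chi$. Thus (ii) implies (i).

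In a model with $r$ elements, $K_{e_G}^rm$ is the least of the elements $K_wm$, $w\in G^*$. So it is decidable whether a finite model is intended, and (iii) is a $\Pi^0_1$ condition.
\end{proof}

For the operator $C_I$ the rule can be replaced by finitary axioms. They express induction for Boolean combinations of propositions. Write $e=e_I$. Let $\Sigma$ be a finite set of formulas and let $\mathcal X\subseteq\mathcal P(\Sigma)$. For $T,T'\subseteq\Sigma$ define
\begin{align*}
\delta_{T,T'}&:=\Big(\bigwedge T\wedge K_e\bigwedge T'\Big)\to\Big(\bigvee(\Sigma\smallsetminus T)\vee K_e\bigvee(\Sigma\smallsetminus T')\Big),\\
\tau_{\mathcal X}&:=\bigvee_{T\in\mathcal X}\Big(\bigwedge_{\varphi\in T}\varphi\wedge\bigwedge_{\varphi\in\Sigma\smallsetminus T}\neg\varphi\Big),\qquad
\tau^C_{\mathcal X}:=\bigvee_{T\in\mathcal X}\Big(\bigwedge_{\varphi\in T}C_I\varphi\wedge\bigwedge_{\varphi\in\Sigma\smallsetminus T}\neg C_I\varphi\Big).
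\end{align*}
Let $\mathrm{IND}$ be the set of all formulas
\begin{equation}\label{eq:ind}
\Big(\tau_{\mathcal X}\wedge\bigwedge_{T\in\mathcal X,\ T'\notin\mathcal X}\square\delta_{T,T'}\Big)\to\tau^C_{\mathcal X}.
\end{equation}
They are used as premises, so the rule for $\square$ does not apply to them.

\begin{lemma}\label{lem:ind}
Let $(\MM,\gamma)$ be an interpretation and put $P_\infty=\{m\mid C_Im\in\TRUE\}$.\\
(a) If $\MM$ is intended, then $(\MM,\gamma)$ satisfies $\mathrm{IND}$.\\
(b) Suppose that $\gamma$ is onto and $(\MM,\gamma)$ satisfies $\mathrm{IND}$. Then $P_\infty$ is a prime filter. Moreover, it belongs to every clopen set $Z$ that contains $\TRUE$ and is closed under $P\mapsto Pe$.
\end{lemma}

\begin{proof}
Call $\{\varphi\in\Sigma\mid\gamma(\varphi)\in F\}$ the \textit{type} of a set $F\subseteq M$. The formula $\square\delta_{T,T'}$ is true iff there is no prime $P$ of type $T$ such that $Pe$ has type $T'$. The formulas $\tau_{\mathcal X}$ and $\tau^C_{\mathcal X}$ say that $\TRUE$ and $P_\infty$, respectively, have their type in $\mathcal X$.

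(a): If the antecedent of \eqref{eq:ind} is true, then every $\TRUE\,e^n$ has its type in $\mathcal X$. Each word over $I$ is a subword of some $e^n$. So $P_\infty$ is the intersection of the decreasing sequence $\TRUE\,e^n$, and it has the same type as $\TRUE\,e^n$ for large $n$.

(b): Take any $\Sigma$ so large that membership in $Z$ depends only on the type. Let $\mathcal X$ be the set of types of members of $Z$. The antecedent of \eqref{eq:ind} is true, so $P_\infty$ has the type of a member of $Z$. Taking for $Z$ the whole space, we see that $P_\infty$ agrees with some prime filter on each finite subset of $M$. Hence it is a prime filter. For general $Z$ it now follows that $P_\infty\in Z$.
\end{proof}

\begin{theorem}[Completeness of induction]\label{thm:ind}
Let $N\ge1$ and $\varphi\in Fm_I$. Then $\varphi\in\mathrm{Int}(\LL)$ iff $\mathrm{IND}\vdash_\LL\varphi$. The set $\mathrm{Int}(\LL)\cap Fm_I$ is decidable.
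\end{theorem}

\begin{proof}
Soundness follows from Lemma \ref{lem:ind}(a). The equivalence makes the set recursively enumerable, so decidability will follow from Theorem \ref{thm:omega}.

Suppose $\mathrm{IND}\nvdash_\LL\varphi$. Take an interpretation $(\MM,\gamma)$ with $\gamma$ onto that satisfies $\mathrm{IND}$ and refutes $\varphi$. Discard the operators $C_G$ with $G\ne I$. Let $S$ be a finite set that contains $0$, $1$ and the values of the subformulas of $\varphi$. In the introspective case we also take $S$ closed under $C_I$, which is possible since $C_I$ is idempotent. By Lemmas \ref{lem:ind}(b) and \ref{lem:basic}(b), $P_\infty$ is prime and $P_\infty a=P_\infty$ for all $a\in A$. Our aim is a standard pattern $z$ with $z(\eps)=\TRUE\cap S$.

\textit{Step 1: a chain from $\TRUE$ to $P_\infty$.} For a prime filter $P$, the sets $Pw\cap S$ with $w\in I^*$ form a finite, downward directed family. Let $\lambda(P)$ be its least member. For all large $k$ we have $Pw\cap S=\lambda(P)$ whenever $e^k\sqsubseteq w\in I^*$. Let $\mathcal X$ be the least family of subsets of $S$ that contains $\TRUE\cap S$ and contains $\lambda(P)$ whenever it contains $P\cap S$.

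The set $Z_0=\{P\mid P\cap S\in\mathcal X\}$ is clopen. Each $P\in Z_0$ satisfies $Pe^k\in Z_0$ for some $k\ge1$. By compactness there is $r$ such that one can always take $1\le k\le r$. Therefore the clopen set
\[
Z=\{P\mid Pe^k\in Z_0\text{ for some }k\text{ with }0\le k\le r\}
\]
is closed under $P\mapsto Pe$. It contains $\TRUE$, so it contains $P_\infty$ by Lemma \ref{lem:ind}(b). Since $P_\infty e=P_\infty$, we get $P_\infty\cap S\in\mathcal X$. Thus there are sets $T_0\supseteq\dots\supseteq T_n$ and prime filters $P_0,\dots,P_{n-1}$ with
\[
T_0=\TRUE\cap S,\qquad P_j\cap S=T_j,\qquad\lambda(P_j)=T_{j+1},\qquad T_n=P_\infty\cap S .
\]
Fix $k\ge1$ large enough for all the $P_j$.

In the introspective case we also have
\begin{equation}\label{eq:c}
P_jw\cap S=T_n\quad\text{for every word }w\text{ that contains }c_I .
\end{equation}
Indeed, $f_w=C_I$ by Lemma \ref{lem:basic}(b). Let $s\in S$, so that $C_Is\in S$. If $C_Is\in T_j$, then $C_Is\in\TRUE$ and $s\in T_n$. If $s\in T_n$, then $C_IC_Is=C_Is\in\TRUE$, so $C_Is\in T_n\subseteq T_j$.

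\textit{Step 2: joining the traces.} Call a word $w\in I^*$ \textit{early} if $e^k\not\sqsubseteq w$. Every other $w\in I^*$ factors as $w=uv$, where $u$ is its shortest prefix with $e^k\sqsubseteq u$. We call $v$ the \textit{tail} of $w$. Let $z_n=\tr P_\infty$, which has the constant value $T_n$. For $j<n$ put
\[
z_j(w)=\begin{cases}
P_jw\cap S&\text{if }w\in I^*\text{ is early},\\
z_{j+1}(v)&\text{if }w\in I^*\text{ has tail }v,\\
T_n&\text{if }w\text{ contains }c_I\text{ (introspective case only).}
\end{cases}
\]
Then $z_j(\eps)=T_j$, and by downward induction $T_n\subseteq z_j(w)\subseteq T_j$ for all $w$. The shift $z_jw$ equals $z_{j+1}v$ if $w$ has tail $v$, and equals $z_n$ if $w$ contains $c_I$. We show by downward induction that $z_j$ is admissible. For $j=n$ this is Lemma \ref{lem:trace}(b). Let $j<n$.

(A1): For early $u$, the shift $z_ju$ is determined by $(\tr P_j)u$ and the longest prefix of $e^k$ that is a subword of $u$. So there are finitely many shifts. Now let $w\sqsubseteq w'$. If $w'$ contains $c_I$, or if both words are early, then clearly $z_j(w')\subseteq z_j(w)$. If $w$ is early and $w'$ has a tail, then $z_j(w')\subseteq T_{j+1}=\lambda(P_j)\subseteq z_j(w)$. In the remaining case $w=uv$ and $w'=u'v'$ have tails $v$ and $v'$. An embedding of $w$ into $w'$ cannot map $u$ into a proper prefix of $u'$, by the minimality of $u'$. Hence $v\sqsubseteq v'$, and the induction hypothesis applies.

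(A2): Only shifts by early words $u$ need to be considered. We have $z_j\subseteq\tr P_j$, by \eqref{eq:c} and because $z_j(w)\subseteq T_{j+1}=P_jw\cap S$ whenever $w$ has a tail. For $a\in A$, the word $ua$ is early, or has empty tail, or contains $c_I$. In each case $z_j(ua)=P_jua\cap S$. So $P_ju$ supports $z_ju$.

(A3): In the basic case, let $s\in S$ and $C_Is\in z_j(u)$. Then $C_Is\in T_0\subseteq\TRUE$. So $s\in T_n$, and $s$ lies in every value of $z_j$. In the introspective case, $z_juc_I=z_n$ for all $u$, and $z_n$ is constant.

Put $z=z_0$. We have $z_je^k=z_{j+1}$ for $j<n$, and hence $ze^{kn+1}=z_n$. In the introspective case this is $zc_I$. In the basic case, an element $s$ that lies in every value of $z$ lies in $T_n$, so $C_Is\in\TRUE$. In both cases $z$ is standard.

\textit{Step 3: the other groups.} By Lemma \ref{lem:main}, $\varphi$ fails in a finite intended model $\MM'$ whose only common knowledge operator is $C_I$. For $G\ne I$ define $C_G:=K_{e_G}^{|M'|}$. This is an idempotent lattice endomorphism, and $C_Gm$ is the least of the elements $K_wm$ with $w\in G^*$. Together with $C_Im\le K_wm$, this gives all conditions of Definition \ref{def:model}. The expanded model is an intended $\LL$-model that refutes $\varphi$.
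\end{proof}

\section{Intended models with three or more agents}

Let $N\ge3$ and $J=\{1,2,3\}$. We show that the operators $C_{\{1\}},C_{\{2\}},C_{\{3\}}$ can express the existence of a continuous map from a triangle with prescribed boundary behaviour.

Let $\mathbb T=\{\xi\in\mathbb R^3_{\ge0}\mid\xi_1+\xi_2+\xi_3=1\}$. The support $\supp\xi$ of a vector is the set of indices of its non-zero coordinates. A simplicial complex on a finite set $Y$ is a family of non-empty subsets of $Y$, called faces, that is closed under non-empty subsets. Its realization is the set of probability vectors in $\mathbb R^Y$ whose support is a face.

\begin{definition}
A task $\Delta$ consists of a finite non-empty set $Y$ and simplicial complexes $\Delta_G$ on $Y$, one for each group $G\subseteq J$, with $\Delta_H\subseteq\Delta_G$ for $H\subseteq G$. A solution is a continuous map $F\colon\mathbb T\to\mathbb R^Y$ such that each $F(\xi)$ lies in the realization of $\Delta_{\supp\xi}$.
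\end{definition}

The next lemma is essentially the undecidability of loop agreement \cite{gk,hr}. We include the reduction in the form we need.

\begin{lemma}\label{lem:loop}
The set of tasks that have a solution is $\Sigma^0_1$-hard under many-one reductions.
\end{lemma}

\begin{proof}
By the Novikov--Boone construction there is a finitely presented group whose word problem is $\Sigma^0_1$-complete under many-one reductions \cite[Chapter 12]{rot}. Fix a finite complex $\Gamma$ with this fundamental group. From a group word we compute a closed edge path $a_0,\dots,a_k=a_0$ in $\Gamma$ that is null-homotopic iff the word is trivial. We allow repeated vertices and take $k\ge3$.

Form $\Delta_J$ by adding to $\Gamma$ new vertices $b_0,\dots,b_{k-1}$, with $b_k=b_0$, and the faces $\{b_j,a_j,a_{j+1}\}$ and $\{b_j,b_{j+1},a_{j+1}\}$ with their non-empty subsets. The new faces give a free homotopy between the loops $(a_j)$ and $(b_j)$. The map $b_j\mapsto a_j$ is a simplicial retraction onto $\Gamma$. So the circle $(b_j)$ is null-homotopic in $\Delta_J$ iff the word is trivial.

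Let $\Delta_{\{1\}},\Delta_{\{2\}},\Delta_{\{3\}}$ be the vertices $b_0,b_1,b_2$. Let $\Delta_{\{1,2\}},\Delta_{\{2,3\}},\Delta_{\{1,3\}}$ be the three arcs into which these vertices cut the circle. A solution maps each side of $\mathbb T$ to a path in the corresponding arc joining its endpoints. Arcs are contractible, so a solution shows that the circle is null-homotopic. Conversely, take a homeomorphism of the boundary of $\mathbb T$ onto the circle that sends the sides to the corresponding arcs. If the circle is null-homotopic, this map extends to a solution.
\end{proof}

Given a task, take distinct variables $q_1,q_2,q_3$ and $p_v$ $(v\in Y)$, and put $p:=\bigwedge_{v\in Y}p_v$. Let $\theta_\Delta$ be the conjunction of the following formulas:
\begin{gather}
p\wedge\bigwedge_{i\in J}\big(q_i\wedge\neg C_{\{i\}}p\big),\label{eq:t1}\\
\square(q_i\to K_jq_i)\qquad\text{for distinct }i,j\in J,\label{eq:t2}\\
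\square\Big(\Big(p\wedge\bigwedge_{i\in J\smallsetminus G}q_i\Big)\to K_{e_G}\bigvee_{v\in B}p_v\Big).\label{eq:t3}
\end{gather}
In \eqref{eq:t3}, $G$ ranges over the groups contained in $J$, and $B$ over the non-empty subsets of $Y$ that are not faces of $\Delta_G$.

Informally, a word $w$ has colour $v$ when $K_wp_v$ is false. Formula \eqref{eq:t1} makes long words coloured, and \eqref{eq:t3} makes the colours that first appear together form a face. In the next two proofs, $\mathbb N^3$ is ordered coordinatewise, $|n|=n_1+n_2+n_3$, and $\mathbf 1_G$ is the indicator vector of $G\subseteq J$.

\begin{lemma}\label{lem:tosol}
If $\theta_\Delta$ is satisfied in an intended model of either logic, then $\Delta$ has a solution.
\end{lemma}

\begin{proof}
The operators $K_i$ need not commute, so we first find a copy of $\mathbb N^3$ among the words. For $n\in\mathbb N^3$ and $h\ge1$ let $G_h=\{i\mid n_i\ge h\}$. With $e_\varnothing=\eps$, put
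\[
w(n)=\cdots e_{G_3}e_{G_2}e_{G_1}.
\]
Comparing blocks with the same index shows that $n\le n'$ implies $w(n)\sqsubseteq w(n')$. If $\supp n\subseteq G$, then adding $\mathbf 1_G$ raises the index of each block by one and creates the new last block $e_G$. Hence
\begin{equation}\label{eq:diag}
w(n+\mathbf 1_G)=w(n)e_G\qquad\text{if }\supp n\subseteq G .
\end{equation}

Let $(\MM,\gamma)$ satisfy $\theta_\Delta$, with $\MM$ intended. Put
\[
P_n=\TRUE\,w(n),\qquad\chi(n)=\{v\in Y\mid\gamma(p_v)\notin P_n\},\qquad D=\{n\mid\chi(n)=\varnothing\}.
\]
By Lemma \ref{lem:basic}(a), $\chi$ is monotone. So $D$ is downward closed, and it contains $0$ by \eqref{eq:t1}. Since $\MM$ is intended, \eqref{eq:t1} also gives, for each $i\in J$, some $r$ such that $K_i^rp$ is false. As $w(r\mathbf 1_{\{i\}})=i^r$, we get $r\mathbf 1_{\{i\}}\notin D$. Therefore $D$ is finite.

Let $n\in D$ and $\supp n\subseteq G$. Then $P_n$ contains $\gamma(p)$. By \eqref{eq:t1} and \eqref{eq:t2}, it also contains $\gamma(q_i)$ for $i\in J\smallsetminus G$, since $i$ does not occur in $w(n)$. By \eqref{eq:t3} and \eqref{eq:diag}, every non-empty non-face $B$ of $\Delta_G$ has a member $v$ with $\gamma(p_v)\in P_{n+\mathbf 1_G}$. Consequently,
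\begin{equation}\label{eq:face}
\chi(n+\mathbf 1_G)\text{ is empty or a face of }\Delta_G .
\end{equation}

We now project the triangle radially onto the frontier of $D$. For $\xi\in\mathbb T$ put
\[
g(\xi)=\min_{n\in D}\ \max_{i\in J}\frac{\xi_i}{n_i+1},\qquad \eta(\xi)=\frac{\xi}{g(\xi)},\qquad \mu(\xi)=\lceil\eta(\xi)\rceil\in\mathbb N^3,
\]
where the ceiling is taken coordinatewise. The function $g$ is positive and continuous. Fix $\xi$ and let $G=\supp\xi=\supp\mu(\xi)$. For every $n\in D$ there is $i$ with $\eta_i(\xi)\ge n_i+1$, so $\mu(\xi)\notin D$. For a minimizing $n$ we have $\eta(\xi)\le n+\mathbf 1_J$. Hence $0\le\mu(\xi)-\mathbf 1_G\le n$, and so $\mu(\xi)-\mathbf 1_G\in D$. By \eqref{eq:face}, $\chi(\mu(\xi))$ is a face of $\Delta_G$.

Since $\eta$ is continuous, $\mu(\xi')\ge\mu(\xi)$ for all $\xi'$ near $\xi$. So the sets $O_v=\{\xi\mid v\in\chi(\mu(\xi))\}$ are open, and they cover $\mathbb T$. Let $(F_v)_{v\in Y}$ be a continuous partition of unity with $F_v=0$ outside $O_v$. The support of $F(\xi)=(F_v(\xi))_v$ is contained in $\chi(\mu(\xi))$. Thus $F$ is a solution.
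\end{proof}

\begin{lemma}\label{lem:tomod}
If $\Delta$ has a solution, then $\theta_\Delta$ is satisfied in a finite intended $L5^{AC}_N$-model.
\end{lemma}

\begin{proof}
Let $F$ be a solution. By uniform continuity there is an integer $\ell\ge1$ such that $\|\xi-\xi'\|_1\le4/\ell$ implies $|F_v(\xi)-F_v(\xi')|<1/|Y|$ for all $v$. For each $n\in\mathbb N^3$ with $|n|=\ell$, choose $\kappa(n)\in Y$ with $F_{\kappa(n)}(n/\ell)\ge1/|Y|$.

We define a frame on $X=\{0,\dots,\ell\}^3$. Its order is the \textit{reverse} of the coordinatewise order, and $t=(0,0,0)$. For $i\in J$, the point $xi$ is obtained from $x$ by raising the $i$-th coordinate by one, unless it is already $\ell$. For $i>3$ put $xi=x$. The point $xc_G$ is obtained by setting all coordinates in $G\cap J$ to $\ell$, and $R_G(x)$ is the upset it generates in the frame order. Conditions (F1) and (F2) hold, $x\mapsto xc_G$ is idempotent, and $tc_G=te_G^\ell$. By Lemma \ref{lem:frame} we obtain an intended $L5^{AC}_N$-model.

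In what follows, $\le$ is again the coordinatewise order. Put
\begin{gather*}
\chi(x)=\{\kappa(n)\mid n\le x,\ |n|=\ell\},\\
\gamma(p_v)=\{x\mid v\notin\chi(x)\},\qquad\gamma(q_i)=\{x\mid x_i=0\}.
\end{gather*}
These sets are upsets of the frame, and $\gamma(p)=\{x\mid |x|<\ell\}$. Formulas \eqref{eq:t1} and \eqref{eq:t2} are clearly true.

For \eqref{eq:t3}, let $|x|<\ell$ and $\supp x\subseteq G$. Then $y:=xe_G=x+\mathbf 1_G$ has $|y|\le\ell+2$ and support $G$. Suppose $\chi(y)\neq\varnothing$, and fix $n_0\le y$ with $|n_0|=\ell$. Every $n\le y$ with $|n|=\ell$ satisfies $\|n-n_0\|_1\le4$, so $F_{\kappa(n)}(n_0/\ell)>0$. Thus $\chi(y)$ is contained in the support of $F(n_0/\ell)$, which is a face of $\Delta_G$. So $\chi(y)$ is empty or a face of $\Delta_G$. Every non-empty non-face $B$ therefore has a member $v\notin\chi(y)$, and then $y\in\gamma(p_v)$. This proves \eqref{eq:t3}.
\end{proof}

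\begin{theorem}[Non-axiomatizability]\label{thm:hard}
Let $N\ge3$ and let $\LL$ be $L5^{AC^-}_N$ or $L5^{AC}_N$. Then $\mathrm{Int}(\LL)$ is $\Pi^0_1$-complete. In particular, no deductive system with a recursively enumerable set of theorems is sound and complete for the intended $\LL$-models.
\end{theorem}

\begin{proof}
The upper bound is part of Theorem \ref{thm:omega}. Every $L5^{AC}_N$-model is an $L5^{AC^-}_N$-model. So, by Lemmas \ref{lem:tosol} and \ref{lem:tomod}, for either logic we have $\neg\theta_\Delta\in\mathrm{Int}(\LL)$ iff $\Delta$ has no solution. The map $\Delta\mapsto\theta_\Delta$ is computable, and Lemma \ref{lem:loop} applies.
\end{proof}

The proof gives the same lower bound for every class of intended models that contains those of Lemma \ref{lem:tomod}. For instance, it does not help to require that the $K_i$ commute, or that $C_Gm$ be the infimum of the elements $K_wm$, $w\in G^*$. It also follows that, for $N\ge3$, the size of the finite intended countermodels in Theorem \ref{thm:omega} has no computable bound.

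For $N=2$, Theorem \ref{thm:omega} shows that $\mathrm{Int}(\LL)$ has an effective axiomatization iff it is decidable. Theorem \ref{thm:ind} settles the fragment $Fm_I$, and the reduction above needs a third agent. The full two-agent case is left open.

\begin{example}
Let $N\ge3$ and $Y=J$. Let the faces of $\Delta_G$ be the non-empty subsets of $G$ other than $J$. A solution would map the triangle into its boundary and each side into itself, which is impossible by the no-retraction theorem. By Lemma \ref{lem:tosol}, $\neg\theta_\Delta$ is valid in all intended models. It is not a theorem of $\LL$, because $\theta_\Delta$ is true in the chain of Example \ref{ex:chain} when every variable denotes $m$. So $\neg\theta_\Delta$ is a form of Sperner's Lemma that holds of intended common knowledge but does not follow from the axioms of $\LL$.
\end{example}

\end{document}
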